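\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Waux}{W^{\mathrm{aux}}}
\newcommand{\inprob}{\overset{p}{\to}}
\newcommand{\indist}{\overset{d}{\to}}

\title{A Short Proof of the Double Machine Learning Theorem\\
for Shared-State Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When units interact through a shared state, such as a price or an inventory
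level, their outcomes form a dependent sequence. The main theorem of Hays and
Raghavan (2025) says that a double machine learning (DML) estimator is then
asymptotically normal, with a consistently estimable variance, if the data are
$m$-dependent or form a reversible, geometrically ergodic Markov chain. We give
a short, self-contained proof that treats both cases together. One counting
lemma about quadratic forms gives the consistency of both variance estimators
and, through Stein's method, the central limit theorem. The proof has no
empirical process term and quotes no limit theorem for dependent data. It also
removes the reversibility assumption and allows batches of length $T^\theta$
for every $\theta\in(0,1)$.
\end{abstract}

\section{Introduction}

A customer who books a room changes what the next customer can book. A viewer
who finishes a video changes what the next viewer is shown. \citet{HR} model
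such systems by a sequence of units that affect one another only through a
shared state. Their main result (Theorem 3.3 there) justifies Gaussian
confidence intervals for treatment effects when the nuisance functions are
learned from an auxiliary sample.

Their proof compares the estimator with an oracle that knows the nuisance
functions. It draws on four results about dependent data: a central limit
theorem for Markov chains \citep{CG}, another for $m$-dependent sequences
\citep{HoR}, exponential $\rho$-mixing of reversible chains \citep{Jones}, and
consistency of batch means \citep{JHCN}, which rests on a strong invariance
principle. A separate calculation of several pages treats the variance
estimator under $m$-dependence.

\paragraph{Our contributions.}
We prove the theorem without any of these ingredients. Section~\ref{sec:model}
recalls the setting, and Section~\ref{sec:dml} contains the statement and the
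proof. The argument rests on two observations.

First, once the auxiliary sample is fixed, the estimated scores are weakly
dependent variables with bounded moments. They are as easy to analyze as the
oracle scores, so we work with them directly.

Second, the remaining tasks are instances of one task. Each of the two variance
estimators is a sum of products of scores over a sparse set of pairs of times.
So is the quantity that must concentrate in Stein's proof of the central limit
theorem. Lemma~\ref{lem:window} handles all three sums by counting the
covariances that are not negligible.

Beyond standard probability, we need only a mixing bound and Davydov's
covariance inequality, and we prove each in a paragraph. Detailed balance is
never used. This matters for the intended applications, because detailed
balance makes each treatment independent of all later outcomes in steady state
(Section~\ref{sec:discussion}).

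\subsection{Related work}

\paragraph{Double machine learning.}
The Taylor expansion that controls our bias is the usual one, from
\citet{CCDDHNR}. Applying a normal approximation conditionally on a training
sample is familiar from sample splitting with independent data
\citep[e.g.,][]{RWG}. For dependent data, DML theorems have also been proved by
\citet{BW}, \citet{CDT}, \citet{Quaini} and \citet{BC}.
Appendix~\ref{app:related} compares our proof with the closest of these.

\paragraph{Limit theorems under mixing.}
The proof of Lemma~\ref{lem:clt} is the characteristic function form of the
method of \citet{Stein}, due to \citet{Tikhomirov} and \citet{Bolthausen}.
Bolthausen already shows that a sum over nearby pairs concentrates by counting
quadruples of indices. Our addition is to arrange that count so that it also
covers both feasible variance estimators. Consistency of batch means for a
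fixed function is classical \citep{Carlstein,JHCN,FJ}. Lemma~\ref{lem:mixing}
is a weak form of a theorem of \citet{NT}; see \citet[Section 3]{Bradley}. The
weak form suffices here and can be proved without regeneration.

\section{Modeling Shared-State Interference}\label{sec:model}

Unit $t$ contributes an observation $W_t=(X_t,D_t,H_t,Y_t)$, consisting of its
covariates, its treatment, the shared state and its outcome. The proof uses
only the dependence between observations, so we omit the rest of the causal
model.

\subsection{Setting}

\paragraph{Notation.}
We write $[T]=\{1,\dots,T\}$ and $W_{s:t}=(W_s,\dots,W_t)$. For a vector $x$,
$|x|$ is its Euclidean norm and $x'$ its transpose. For a signed measure $\nu$,
we write $\nu g=\int g\,d\nu$ and
$\|\nu\|_{\mathrm{TV}}=\sup_{|g|\le1}|\nu g|$. Positive constants $C,c$ may
change from line to line. They never depend on $T$, on time indices or on the
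nuisance parameter.

\paragraph{Model.}
The observations take values in a Borel subset of a Euclidean space, and $P$
is the law of $W_{1:\infty}$.

\begin{assumption}\label{assm:dep}
One of the following holds.
\begin{enumerate}[(a)]
\item \emph{Geometric ergodicity.} The sequence is a Markov chain with kernel
$K$, invariant distribution $\pi$ and an arbitrary initial distribution. There
are $\lambda\in(0,1)$ and a finite function $M$ such that\footnote{We may take
$M$ measurable, by replacing it with
$\sup_{n\ge1}\lambda^{-n}\|K^n(w,\cdot)-\pi\|_{\mathrm{TV}}$.}
\begin{equation}\label{eq:geo}
\|K^n(w,\cdot)-\pi\|_{\mathrm{TV}}\le M(w)\lambda^n
\qquad\text{for all $w$ and all $n\ge1$.}
\end{equation}
\item \emph{$m$-dependence.} For a known $m$ and every $t$, $W_{1:t}$ is
independent of $W_{(t+m+1):\infty}$.
\end{enumerate}
\end{assumption}

This is Assumption 2.1 of \citet{HR} without detailed balance. Case (b) does
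not require stationarity.

Let $\bar P$ be the law of the chain started from $\pi$ in case (a), and let
$\bar P=P$ in case (b). Hays and Raghavan impose their conditions on every law
in a class that is required to contain both $P$ and the stationary law. We
impose them only on $P$ and $\bar P$. Unless another law is indicated,
expectations and norms $\|\cdot\|_p$ refer to $\bar P$.

\paragraph{Estimand.}
We are given a score $\varphi(w;\eta)$, where the nuisance parameter $\eta$
ranges over a convex set. Put
$\psi(W_{1:T};\eta)=T^{-1}\sum_{t=1}^T\varphi(W_t;\eta)$. As in \citet{HR}, the
true nuisance $\eta^*$ identifies the estimand $\psi^*$:
\begin{equation}\label{eq:id}
\E_P\,\psi(W_{1:T};\eta^*)=\psi^*\qquad\text{for every }T.
\end{equation}

\section{The DML Theorem}\label{sec:dml}

The DML procedure learns $\hat\eta$ from a sample $\Waux$ that is independent
of $W_{1:\infty}$, and reports $\hat\psi=\psi(W_{1:T};\hat\eta)$. For all large
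$T$, with probability at least $1-\gamma$, the estimate $\hat\eta$ lies in a
deterministic convex set $S_T$ containing $\eta^*$. The next two assumptions
are those of \citet{HR}. Each is imposed for both $P'=P$ and $P'=\bar P$.

\begin{assumption}[Smoothness and orthogonality]\label{assm:orth}
For every $\eta\in S_T$, the function
\[
\Psi_{T,\eta}(r)=\E_{P'}\,\psi\big(W_{1:T};\eta^*+r(\eta-\eta^*)\big)
\]
is twice continuously differentiable on $[0,1]$, and $\Psi_{T,\eta}'(0)=0$.
\end{assumption}

\begin{assumption}[Moments and rates]\label{assm:rates}
For some $\delta>0$, uniformly over $\eta\in S_T$ as $T\to\infty$,
\begin{align}
\max_{t\in[T]}\|\varphi(W_t;\eta)\|_{L^{4+\delta}(P')}&\le C,\label{eq:mom}\\
T^{-1}\sum_{t=1}^T\|\varphi(W_t;\eta)-\varphi(W_t;\eta^*)\|_{L^2(P')}&=o(1),
\label{eq:cons}\\
\sup_{0<r<1}|\Psi_{T,\eta}''(r)|&=o(T^{-1/2}).\label{eq:second}
\end{align}
\end{assumption}

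The variance estimators are built from the residuals
$x_t=\varphi(W_t;\hat\eta)-\hat\psi$. Fix $\theta\in(0,1)$, and let
$T_2=\lfloor T^\theta\rfloor$ and $T_1=\lfloor T/T_2\rfloor$. The $j$th batch
is $B_j=\{(j-1)T_2+1,\dots,jT_2\}$. Define
\begin{equation}\label{eq:sighat}
\hat\sigma^2=
\begin{cases}
\displaystyle\frac1{T_2(T_1-1)}\sum_{j=1}^{T_1}\Big(\sum_{t\in B_j}x_t\Big)^2
&\text{in case (a),}\\[3ex]
\displaystyle\frac1T\sum_{t=1}^T\Big(x_t^2+2\sum_{i=1}^{\min\{m,t-1\}}x_tx_{t-i}\Big)
&\text{in case (b).}
\end{cases}
\end{equation}
A ratio with denominator $\hat\sigma$ is set to zero when $\hat\sigma^2\le0$.

Finally, let $\sigma_T^2(\eta)=T\,\Var\,\psi(W_{1:T};\eta)$ and
$\sigma^2=\lim_T\sigma_T^2(\eta^*)$. The limit always exists in case (a). In
case (b) we presuppose that it exists, as the original statement does. By part
(i) below, defining it with the estimated nuisance makes no difference.

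\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{assm:dep}, \ref{assm:orth} and~\ref{assm:rates}
hold.
\begin{enumerate}[(i)]
\item We have $\sup_{\eta\in S_T}|\sigma_T^2(\eta)-\sigma_T^2(\eta^*)|\to0$.
\item Let $\hat\psi$ and $\hat\sigma^2$ be computed with any deterministic
sequence $\eta_T\in S_T$ in place of $\hat\eta$. Then, under $P$,
\[
\sqrt T(\hat\psi-\psi^*)\indist N(0,\sigma^2)
\qquad\text{and}\qquad \hat\sigma^2\inprob\sigma^2.
\]
\item If $\sigma>0$, there are constants $r_T\to0$ with the following property.
On the event $\{\hat\eta\in S_T\}$, and hence with probability at least
$1-\gamma$, the conditional distribution functions given $\Waux$ of
\[
\sqrt T\,\sigma^{-1}(\hat\psi-\psi^*)\qquad\text{and}\qquad
\sqrt T\,\hat\sigma^{-1}(\hat\psi-\psi^*)
\]
are uniformly within $r_T$ of the standard normal distribution function.
\end{enumerate}
\end{theorem}

Part (iii) is the theorem of \citet{HR}, with the role of the probability
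$1-\gamma$ made explicit. In case (a) they also assume detailed balance and
$\theta>(1+\delta/2)^{-1}$.

One point in their statement needs care. It writes the variance under $P$,
while their proof in case (a) uses the stationary variance, as we do. The two
limits agree for a stationary start and whenever $\E_PM(W_1)<\infty$. For other
initial distributions they can differ, and then only the stationary variance
gives a true statement. Appendix~\ref{app:details} proves these claims. The
studentized statement does not involve this choice.

\subsection{Proof of the theorem}

Let $\bar W_{1:\infty}$ have law $\bar P$. Its strong mixing coefficients are
$\alpha_0=1$ and, for $k\ge1$,
\[
\alpha_k=\sup\big\{|\Cov(1_A,1_B)|:\ t\ge1,\ A\in\sigma(\bar W_{1:t}),\
B\in\sigma(\bar W_{(t+k):\infty})\big\}.
\]
In case (b), $\alpha_k=0$ for $k>m$. In case (a), Lemma~\ref{lem:mixing} gives
$\alpha_k\le Ce^{-c\sqrt k}$. We therefore set
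\[
\ell=\lceil\log T\rceil^4\ \text{ in case (a)},\qquad
\ell=m\ \text{ in case (b)}.
\]
In both cases $\alpha_{\ell+1}$ is \emph{negligible}, by which we mean
$O(T^{-a})$ for every $a>0$.

Fix a sequence $\eta_T\in S_T$, and define
\[
\mu_t=\E\varphi(\bar W_t;\eta_T),\qquad
\xi_t=\varphi(\bar W_t;\eta_T)-\mu_t,\qquad
Z=T^{-1/2}\sum_{t=1}^T\xi_t.
\]
For a set of pairs $G\subseteq[T]^2$ and a vector $y\in\mathbb R^T$, let
\[
Q_G(y)=T^{-1}\sum_{(s,t)\in G}y_sy_t.
\]
Let $G_0=\{(s,t)\in[T]^2:|s-t|\le\ell\}$ be the set of nearby pairs. We call
$G=G_T$ a \emph{window of width} $b=b_T$ if it is symmetric, contains at most
$b$ pairs $(s,t)$ for each $s$, and satisfies
\[
b(\ell+1)^2=o(T)\qquad\text{and}\qquad \#(G_0\setminus G)=o(T).
\]
For example, $G_0$ is a window of width $2\ell+1$.

The proof uses two facts, which we establish in Section~\ref{sec:lemmas}.
Lemma~\ref{lem:window} says that $Q_G(\xi+d)\inprob\sigma^2$ for every window
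$G$ and every small perturbation $d$. Lemma~\ref{lem:clt} deduces that
$Z\indist N(0,\sigma^2)$. Both rely on Step 1 below, which does not use them.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the limiting variance.}
Write $c_{st}(\eta)=\Cov(\varphi(\bar W_s;\eta),\varphi(\bar W_t;\eta))$, so
that $\sigma_T^2(\eta)=T^{-1}\sum_{s,t}c_{st}(\eta)$. Davydov's inequality
(Lemma~\ref{lem:davydov}) and \eqref{eq:mom} give, for $\eta\in S_T$,
\begin{equation}\label{eq:cov}
|c_{st}(\eta)|\le C\alpha_{|s-t|}^{1/2},\qquad\text{where }
\sum_{k\ge0}\alpha_k^{1/2}<\infty.
\end{equation}
Thus $\sigma_T^2(\eta^*)$ is bounded, and in case (a) it converges by
stationarity. Let
$\Delta_t=\|\varphi(\bar W_t;\eta_T)-\varphi(\bar W_t;\eta^*)\|_2$. By
Cauchy--Schwarz, $|c_{st}(\eta_T)-c_{st}(\eta^*)|\le C(\Delta_s+\Delta_t)$.
Using the better of the two bounds at each lag $k=|s-t|$,
\[
|\sigma_T^2(\eta_T)-\sigma_T^2(\eta^*)|
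\le C\sum_{k\ge0}\min\Big\{\alpha_k^{1/2},\ T^{-1}\sum_{t=1}^T\Delta_t\Big\}\to0
\]
by \eqref{eq:cons} and dominated convergence. The sequence $\eta_T$ was
arbitrary, so (i) follows. In particular, $\E Z^2\to\sigma^2$.

\emph{Step 2: the initial distribution.}
In case (b), take $\bar W=W$. In case (a), \eqref{eq:geo} and dominated
convergence show that the law of $W_t$ under $P$ tends to $\pi$ in total
variation. For each $T$, couple $W_{\ell+1}$ and $\bar W_{\ell+1}$ maximally,
and let the chains move together if they agree at that time. In either case,
with probability tending to one, the differences
$e_t=\varphi(W_t;\eta_T)-\varphi(\bar W_t;\eta_T)$ vanish for all $t>\ell$.
Their second moments are bounded by \eqref{eq:mom}, so
\begin{equation}\label{eq:e}
\sum_{t=1}^T\big(|e_t|+e_t^2\big)=O_p(\ell).
\end{equation}

\emph{Step 3: normality.}
Differencing \eqref{eq:id} gives $\E_P\varphi(W_t;\eta^*)=\psi^*$ for every
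$t$. The same holds under $\bar P$: in case (a), let $t\to\infty$ and use total
variation convergence together with \eqref{eq:mom}. Taylor's theorem under
$\bar P$, Assumption~\ref{assm:orth} and \eqref{eq:second} now give
\begin{equation}\label{eq:bias}
T^{-1}\sum_{t=1}^T\mu_t-\psi^*=\Psi_{T,\eta_T}(1)-\Psi_{T,\eta_T}(0)=o(T^{-1/2}).
\end{equation}
Since $\varphi(W_t;\eta_T)=\xi_t+\mu_t+e_t$, we obtain
$\sqrt T(\hat\psi-\psi^*)=Z+o_p(1)$. Lemma~\ref{lem:clt} gives the first half
of (ii).

\emph{Step 4: the variance estimators.}
The residual vector is $x=\xi+d$, where
$d_t=e_t+(\mu_t-\psi^*)-(\hat\psi-\psi^*)$. By \eqref{eq:e} and Step 3,
\[
|d|^2\le3\sum_{t=1}^T(\mu_t-\psi^*)^2+O_p(\ell+1).
\]
In case (b), $\hat\sigma^2=Q_{G_0}(x)$, and $G_0$ has width $b=2m+1$. Here
$(\mu_t-\psi^*)^2\le\Delta_t^2\le C\Delta_t$, so $|d|^2=o_p(T/b)$ by
\eqref{eq:cons}.

In case (a), $\hat\sigma^2=(1+o(1))Q_G(x)$ with
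$G=\bigcup_{j\le T_1}B_j\times B_j$. A nearby pair outside $G$ either straddles
the end of a batch or lies beyond the last batch. There are at most
$C(T_1\ell^2+T_2\ell)=o(T)$ such pairs, so $G$ is a window of width $b=T_2$. By
stationarity the $\mu_t$ are all equal, so \eqref{eq:bias} gives
$|d|^2=O_p(\ell)=o_p(T/b)$.

In both cases Lemma~\ref{lem:window} gives $\hat\sigma^2\inprob\sigma^2$, which
completes (ii).

\emph{Step 5: the auxiliary sample.}
By (ii) and Slutsky's theorem, both statistics in (iii) converge in law to
$N(0,1)$ along every sequence $\eta_T\in S_T$. Their distribution functions
converge uniformly, since the limit is continuous. Choosing a nearly worst
$\eta_T$ for each $T$ shows that the convergence is also uniform over $S_T$.
Conditioning on $\Waux$ fixes $\hat\eta$ and leaves the law of $W_{1:T}$
unchanged, which proves (iii).
\end{proof}

\subsection{The lemmas}\label{sec:lemmas}

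The first lemma turns the pointwise bound \eqref{eq:geo} into a mixing rate.
The function $M$ need not be integrable, but it is bounded on a set of
stationary probability at least one half. This is enough to halve the remaining
dependence every $n$ steps, up to an error of order $\lambda^n$.

\begin{lemma}[Mixing]\label{lem:mixing}
In case (a), $\alpha_k\le Ce^{-c\sqrt k}$.
\end{lemma}

\begin{proof}
Choose $R$ so that $\Gamma=\{M\le R\}$ has $\pi(\Gamma)\ge1/2$. Let $|g|\le1$
and $\pi g=0$. On $\Gamma$, \eqref{eq:geo} gives $|K^ng|\le R\lambda^n$ and
$K^n|g|\ge\pi|g|-R\lambda^n$. Outside $\Gamma$ we use $|K^ng|\le K^n|g|$.
Hence, everywhere,
\[
|K^ng|\le K^n|g|-1_\Gamma\,\pi|g|+2R\lambda^n.
\]
Integrating against $\pi$ gives $\pi|K^ng|\le\frac12\pi|g|+2R\lambda^n$. The
function $K^ng$ again has mean zero and is bounded by one, so $n$ iterations
give $\pi|K^{n^2}g|\le2^{-n}+4R\lambda^n$.

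For events $A,B$ as in the definition of $\alpha_k$, take
$g(w)=\bar P(B\mid\bar W_{t+k}=w)-\bar P(B)$. By the Markov property,
$|\Cov(1_A,1_B)|=|\E[1_A\,K^kg(\bar W_t)]|\le\pi|K^kg|$. Thus
$\alpha_{n^2}\le2^{-n}+4R\lambda^n$. The claim follows because $\alpha_k$ is
nonincreasing.
\end{proof}

The second lemma lets us treat sets of times more than $\ell$ apart as
independent, even if they interleave.

\begin{lemma}[Factorization]\label{lem:factor}
Let $I,J\subseteq[T]$ be at distance greater than $\ell$. For $t\in I\cup J$,
let $F_t$ be a complex function of $\bar W_t$ with $|F_t|\le|\xi_t|^{k_t}$,
where the $k_t$ are nonnegative integers with sum at most $4$ and $0^0=1$.
Write $F_I=\prod_{t\in I}F_t$. Then $\E[F_IF_J]-\E F_I\,\E F_J$ is negligible,
uniformly over these choices.
\end{lemma}

\begin{proof}
Cut $I\cup J$ into clusters wherever consecutive elements are more than $\ell$
apart. By H\"older's inequality, a product of factors whose exponents sum to
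$k$ has $L^{(4+\delta)/k}$ norm at most $C$ (read $L^\infty$ if $k=0$). Split
off the clusters from left to right, applying Lemma~\ref{lem:davydov} to real
and imaginary parts. Each split costs at most
$C\alpha_{\ell+1}^{\delta/(4+\delta)}$, since the product of the expectations
already split off is also bounded by $C$. There are fewer than $T$ splits, so
$\E[F_IF_J]$ differs negligibly from the product of the cluster expectations.
The same holds for $\E F_I$ and $\E F_J$. The clusters of $I$ and those of $J$
together are exactly the clusters of $I\cup J$, so the claim follows.
\end{proof}

The next lemma is the main step. The sum $Q_G(\xi)$ has at most $Tb$ terms, and
each is appreciably correlated with only $O((\ell+1)^2)$ others, however wide
the window is.

\begin{lemma}[Windows]\label{lem:window}
If $G$ is a window of width $b$, then $Q_G(\xi)\to\sigma^2$ in $L^2$. Moreover,
$Q_G(\xi+d)\inprob\sigma^2$ for any random vector $d$ with $|d|^2=o_p(T/b)$.
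\end{lemma}

\begin{proof}
We have $\E Z^2-\E Q_G(\xi)=T^{-1}\sum_{(s,t)\notin G}\E[\xi_s\xi_t]$. By
\eqref{eq:cov}, the $o(T)$ terms indexed by $G_0\setminus G$ are bounded and
the others are negligible. Hence $\E Q_G(\xi)\to\sigma^2$.

We claim that $\Cov(\xi_s\xi_t,\xi_u\xi_v)$ is negligible unless both $u$ and
$v$ lie within $2\ell$ of $\{s,t\}$. Suppose that $v$ does not. If
$|u-v|\le\ell$, apply Lemma~\ref{lem:factor} to $\{s,t\}$ and $\{u,v\}$.
Otherwise $v$ is more than $\ell$ from each of $s,t,u$. Since $\E\xi_v=0$, the
same lemma makes both $\E[\xi_s\xi_t\xi_u\xi_v]$ and $\E[\xi_u\xi_v]$
negligible. This proves the claim. All the covariances are bounded by
\eqref{eq:mom}, so
\[
\Var\,Q_G(\xi)\le CT^{-2}\cdot Tb\cdot(8\ell+2)^2+o(1)\to0.
\]

For the last assertion, view $G$ as a symmetric matrix of zeros and ones. Its
row sums, and hence its operator norm, are at most $b$. Each entry of $G\xi$ is
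a sum of at most $b$ of the $\xi_t$, so \eqref{eq:cov} gives
$\E|G\xi|^2\le CTb$. Therefore
\[
|Q_G(\xi+d)-Q_G(\xi)|=\frac{|2d'G\xi+d'Gd|}{T}
\le\frac{2|d|\,|G\xi|+b|d|^2}{T}=o_p(1).\qedhere
\]
\end{proof}

Finally, applying Lemma~\ref{lem:window} to $G_0$ shows that the characteristic
function of $Z$ nearly solves the Gaussian differential equation.

\begin{lemma}[Normality]\label{lem:clt}
We have $Z\indist N(0,\sigma^2)$.
\end{lemma}

\begin{proof}
Let $h(u)=\E e^{iuZ}$ and $Z_t=T^{-1/2}\sum_{s:(s,t)\in G_0}\xi_s$. All errors
below are uniform over $t$ and over $u$ in bounded sets. By
Lemma~\ref{lem:factor}, $\E[\xi_te^{iu(Z-Z_t)}]$ is negligible. Also
$|1-e^{-iy}-iy|\le y^2/2$ for real $y$, and
$\E[|\xi_t|Z_t^2]\le C(\ell+1)^2/T$ by H\"older's inequality. Hence
\[
\E[\xi_te^{iuZ}]=\E[\xi_te^{iuZ}(1-e^{-iuZ_t})]+O(T^{-1})
=iu\,\E[\xi_tZ_te^{iuZ}]+O\big((\ell+1)^2/T\big).
\]
Multiply by $iT^{-1/2}$ and sum over $t$. Since
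$T^{-1/2}\sum_t\xi_tZ_t=Q_{G_0}(\xi)$, Lemma~\ref{lem:window} gives
\[
h'(u)=-u\,\E[Q_{G_0}(\xi)e^{iuZ}]+o(1)=-\sigma^2u\,h(u)+o(1).
\]
The derivative of $e^{\sigma^2u^2/2}h(u)$ therefore tends to zero uniformly on
bounded sets. As $h(0)=1$, we get $h(u)\to e^{-\sigma^2u^2/2}$, and L\'evy's
continuity theorem completes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof explains why the theorem looks the same under its two dependence
conditions. For the purposes of Lemmas~\ref{lem:window} and~\ref{lem:clt}, a
geometrically ergodic chain is an $m$-dependent sequence with $m$
polylogarithmic in $T$. The two variance estimators are two choices of window.

Dropping detailed balance also widens the theorem's reach. In the model of
\citet{HR}, $(X_t,D_t)$ is independent of all earlier observations. If the
stationary chain is reversible, then $(X_t,D_t)$ is independent of all later
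observations as well. In steady state, a discount offered to one customer would
then be independent of the inventory seen by the next. Case (a) of
Theorem~\ref{thm:main} has no such restriction.

We have kept the independent auxiliary sample, which Step 5 needs. It would be
useful to find an equally short argument when the nuisance functions are
learned from the observed trajectory.

\appendix

\section{Background}

For completeness we give the standard truncation proof of the covariance
inequality of \citet{Davydov}.

\begin{lemma}\label{lem:davydov}
Let $U,V$ be real random variables with $|\Cov(1_A,1_B)|\le\alpha\le1$ for all
$A\in\sigma(U)$ and $B\in\sigma(V)$. If $p,q\in(1,\infty]$ and
$\kappa=1-1/p-1/q>0$, then
\[
|\Cov(U,V)|\le8\alpha^\kappa\|U\|_p\|V\|_q.
\]
\end{lemma}

\begin{proof}
We may assume that $\alpha>0$ and $\|U\|_p=\|V\|_q=1$. Let
$U_0=U1\{|U|\le\alpha^{-1/p}\}$ and $V_0=V1\{|V|\le\alpha^{-1/q}\}$. Then
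\[
|\Cov(U_0,V_0)|=\Big|\iint\Cov(1\{U_0>u\},1\{V_0>v\})\,du\,dv\Big|
\le4\alpha^\kappa.
\]
By Markov's inequality, each of $U-U_0$ and $V-V_0$ vanishes outside an event
of probability at most $\alpha$. H\"older's inequality then bounds each of
$|\Cov(U-U_0,V)|$ and $|\Cov(U_0,V-V_0)|$ by $2\alpha^\kappa$. Add the three
bounds.
\end{proof}

\section{Additional Related Work}\label{app:related}

\textit{Comparison to \citet{HR}.}
The two proofs share the Taylor step \eqref{eq:bias}. Lemma~\ref{lem:clt}
replaces their two quoted central limit theorems and their empirical process
bound. Lemma~\ref{lem:window} replaces both of their variance arguments. The
batch means theorem that they quote concerns a fixed function of the chain,
whereas $\varphi(\cdot\,;\hat\eta)$ changes with $T$, so its use calls for a
further argument. Our bounds allow the score to change with $T$ throughout.

\textit{Comparison to \citet{BW} and \citet{Quaini}.}
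These papers work under mixing conditions and do not need reversibility. They
also allow training on the observed trajectory, which we do not. Both reduce to
a central limit theorem for stationary (or weakly stationary) oracle scores.
Their variance results tie the bandwidth to the rate at which the nuisances are
learned. Assumption~\ref{assm:rates} supplies no such rate in \eqref{eq:cons},
and Lemma~\ref{lem:window} needs none, because it applies to the estimated
scores themselves.

\textit{Comparison to \citet{CDT}.}
This paper studies cross-fitting for time series and assumes a functional
central limit theorem for the oracle scores. Here normality is derived from
Assumption~\ref{assm:dep}.

\section{Further details and proofs for Section~\ref{sec:dml}}
\label{app:details}

This appendix justifies our reading of $\sigma^2$ in case (a). It is not used
in the proof of Theorem~\ref{thm:main}. By part (ii) of that theorem,
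normalizing by a positive limit of $T\,\Var_P\,\psi(W_{1:T};\eta_T)$ gives a
standard normal limit exactly when that limit equals $\sigma^2$. Equality is
immediate if $P=\bar P$. It also holds for a chain started at a point, by the
first part of the next result, but it can fail in general.

\begin{proposition}
In case (a) of Theorem~\ref{thm:main}, if $\E_PM(W_1)<\infty$, then
$T\,\Var_P\,\psi(W_{1:T};\eta_T)\to\sigma^2$. Without this condition, there is
a reversible example with bounded scores in which $\sigma^2>0$ and the limit is
$\sigma^2+2$.
\end{proposition}

\begin{proof}
If $\E_PM(W_1)<\infty$, the coupling in Step 2 fails with probability at most
$C\lambda^\ell$. By \eqref{eq:mom} and H\"older's inequality,
$\|e_t\|_2\le C\lambda^{\ell/4}$ for $t>\ell$ under the coupling. Hence
$\|\sum_te_t\|_2=O(\ell)$. The standard deviations of $\sqrt T\hat\psi$ and $Z$
thus differ by $o(1)$, which proves the first claim.

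For the example, let $\bar H_t=\bar H_{t-1}/2+\varepsilon_t$ be a stationary
autoregression with independent $N(0,1)$ innovations. Let $U$ be a uniform
random sign, and let $L$ be a positive integer with $P(L\ge k)=1/k$. Take
$\bar H$, $U$ and $L$ independent. With $f(y)=\max\{-1,\min\{1,y\}\}$, put
\[
H_t=\bar H_t+U2^{L-t},\qquad \varphi(W_t;\eta)=Y_t=f(H_t).
\]
Let the pairs $(X_t,D_t)$ be iid and independent of everything else. Then $H$
obeys the same recursion as $\bar H$, so the kernel of $W$ is Harris ergodic,
geometrically ergodic and reversible. Condition \eqref{eq:id} holds with
$\psi^*=0$ by symmetry. Assumptions~\ref{assm:orth} and~\ref{assm:rates} hold
because the score is bounded and does not depend on $\eta$. Both $f(y)$ and
$\E[f(\bar H_k)\mid\bar H_0=y]$ are nondecreasing in $y$. The stationary
autocovariances are therefore nonnegative, and
$\sigma^2\ge\Var f(\bar H_0)>0$.

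Condition on $(L,U)$. For $t\le L$, we have $Y_t=U$ unless
$|\bar H_t|>2^{L-t}-1$. For $t>L$, we have $|Y_t-f(\bar H_t)|\le2^{L-t}$. The
$L^2$ norms of these errors have a sum that is bounded uniformly in $L$. With
$n=\min\{L,T\}$, it follows that
\[
\sum_{t=1}^TY_t=Un+\sum_{n<t\le T}f(\bar H_t)+R_T,\qquad \E_PR_T^2\le C.
\]
The first two terms are centered and uncorrelated. The first has variance
$\sum_{k=1}^T(2k-1)/k\sim2T$. The second has variance $(\sigma^2+o(1))T$, by
conditioning on $L$ and dominated convergence. Hence
$T\,\Var_P\,\psi(W_{1:T};\eta_T)\to\sigma^2+2$.
\end{proof}

\end{document}
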